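# A short convergence proof for the alternated inertial relaxed CQ method

Claude

*Autonomous unpublished manuscript*

**Abstract** Shehu and Gibali proved that their relaxed CQ method with alternated inertia converges for every solvable split feasibility problem in Euclidean spaces whose sets are sublevel sets of finite convex functions. They assume $0\le\theta_n\le\theta<(1-\mu)/(1+\mu)$, where $\theta_n$ is the inertial factor and $\mu\in(0,1)$ is the line search constant. We give a short, self-contained proof of this theorem. One estimate covers even and odd iterations together, and a one-line reflection argument identifies the limit without any bound on subgradients. A separate calculation extends the theorem to $\theta<1-\mu$.

**Keywords** Split feasibility problem · Relaxed CQ method · Alternated inertia · Fejér monotonicity

## 1 Introduction

Let $A$ be a real $m\times k$ matrix, and let $C\subseteq\mathbb R^k$ and $Q\subseteq\mathbb R^m$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [5] is to

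$$\text{find } x\in C \text{ with } Ax\in Q. \tag{1}$$

Its solution set is denoted by $S$.

The basic iteration for (1) is Byrne's CQ method [4],

$$x_{n+1}=P_C\big(x_n-\lambda A^t(I-P_Q)Ax_n\big),\qquad 0<\lambda<2/\|A\|^2 .$$

Yang [17], following Fukushima [6], replaced $C$ and $Q$ by half-spaces built from subgradients. Qu and Xiu [14] removed the need to know $\|A\|$ by using the extragradient step of Korpelevich [11] with a line search of the kind studied by Khobotov [10]; see also [7].

Alternated inertia, which extrapolates only at every second iteration, is due to Mu and Peng [13]. It has been studied for averaged operators [8], the proximal gradient method [9], variational inequalities [16] and sequences of mappings of nonexpansive type [12]. Shehu and Gibali [15] combined it with the method of Qu and Xiu; a different, strongly convergent scheme is given in [1]. The main result of [15], its Theorem 3.3, states that Algorithm 1 below converges to a point of $S$ if $S\ne\emptyset$ and $0\le\theta_n\le\theta<(1-\mu)/(1+\mu)$.

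The proof in [15], the only one of this theorem known to us, follows the even iterates. It combines the estimates for two consecutive iterations, transfers the residuals to the even iterates, uses boundedness of subdifferentials to identify their limit, and then returns to the odd iterates.

We prove the same theorem with two simplifications.

- We follow the points $w_n$ at which the half-spaces are built. They obey a one-step recursion, so a single estimate shows that the whole sequence $\{w_n\}$ is Fejér monotone.
- We evaluate the subgradient inequality at a reflected point. This eliminates the subgradient, and both $x^*\in C$ and $Ax^*\in Q$ follow for a cluster point $x^*$ by continuity.

The first rests on the link between alternated inertia and alternated relaxation, which Iutzeler and Hendrickx pointed out for the gradient method [8, Sect. 3.3]. Their convergence result [8, Lemma 6] concerns one fixed averaged operator, so it does not cover Algorithm 1. Our estimate is a relaxed form of the classical extragradient estimate [11, 14], and we prove it in full. No convergence theorem and no lemma of [15] is invoked.

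Section 2 lists the facts we use and gives the reflection argument. Section 3 recalls the algorithm and proves the theorem. Section 4, which is not needed for that proof, enlarges the range of $\theta$. Section 5 concludes.

## 2 Preliminaries

Let $D\subseteq\mathbb R^d$ be nonempty, closed and convex. The metric projection $P_D$ satisfies

$$\langle u-P_Du,\;P_Du-v\rangle\ge0\qquad\forall u\in\mathbb R^d,\ v\in D. \tag{2}$$

Both $T=P_D$ and $T=I-P_D$ are *firmly nonexpansive*, that is, $\|Tu-Tv\|^2\le\langle Tu-Tv,u-v\rangle$ for all $u,v$. In particular they are *nonexpansive*: $\|Tu-Tv\|\le\|u-v\|$.

A convex function $h:\mathbb R^d\to\mathbb R$ is continuous, and at every $u$ it has a *subgradient* $g\in\partial h(u)$, meaning that

$$\langle g,v-u\rangle\le h(v)-h(u)\qquad\forall v\in\mathbb R^d. \tag{3}$$

These textbook facts [3] are all that we quote.

**Lemma 2.1** *Let $h:\mathbb R^d\to\mathbb R$ be convex, and let $\{u_j\}$ and $\{v_j\}$ converge to the same point $u$. If $h(u_j)\le\langle g_j,u_j-v_j\rangle$ with $g_j\in\partial h(u_j)$ for every $j$, then $h(u)\le0$.*

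*Proof* Apply (3) at $2u_j-v_j$, the reflection of $v_j$ in $u_j$:

$$h(u_j)\le\langle g_j,u_j-v_j\rangle\le h(2u_j-v_j)-h(u_j).$$

By continuity, the left side tends to $h(u)$ and the right side to $0$. □

Bounding a subgradient by a difference of function values is also the usual way to show that subdifferentials are locally bounded; compare [2, Proposition 7.8]. Lemma 2.1 uses that device in the only direction that matters here.

## 3 The algorithm

As in [15], let

$$C=\{x\in\mathbb R^k:c(x)\le0\},\qquad Q=\{y\in\mathbb R^m:q(y)\le0\},$$

where $c:\mathbb R^k\to\mathbb R$ and $q:\mathbb R^m\to\mathbb R$ are convex. Given $w_n\in\mathbb R^k$, choose any $\xi_n\in\partial c(w_n)$ and $\zeta_n\in\partial q(Aw_n)$, and put

$$
\begin{aligned}
C_n&=\{x\in\mathbb R^k: c(w_n)\le\langle\xi_n,w_n-x\rangle\},\\
Q_n&=\{y\in\mathbb R^m: q(Aw_n)\le\langle\zeta_n,Aw_n-y\rangle\},\\
F_n(x)&=A^t(I-P_{Q_n})Ax .
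\end{aligned}
$$

The sets $C_n$ and $Q_n$ are closed and convex, and (3) gives $C\subseteq C_n$ and $Q\subseteq Q_n$. The map $F_n$ is written $\nabla f_n$ in [15].

---

**Algorithm 1** (Shehu and Gibali [15])

1. Fix $\gamma>0$, $l,\mu\in(0,1)$ and inertial factors with
$$0\le\theta_n\le\theta<\frac{1-\mu}{1+\mu}. \tag{4}$$
Take any $x_0,x_1\in\mathbb R^k$, and perform Steps 2–4 for $n=1,2,\dots$

2. Put
$$w_n=\begin{cases}x_n,& n\text{ even},\\ x_n+\theta_n(x_n-x_{n-1}),& n\text{ odd}.\end{cases}$$

3. Let $\tau_n$ be the first of the numbers $\gamma,\gamma l,\gamma l^2,\dots$ for which the point $\bar x_n=P_{C_n}(w_n-\tau_nF_n(w_n))$ satisfies
$$\tau_n\|F_n(w_n)-F_n(\bar x_n)\|\le\mu\|w_n-\bar x_n\|. \tag{5}$$

4. Put $x_{n+1}=P_{C_n}(w_n-\tau_nF_n(\bar x_n))$.

---

**Remark 3.1** (a) Since $I-P_{Q_n}$ is nonexpansive, $F_n$ is $\|A\|^2$-Lipschitz. Fix a number $\underline\tau$ in the list $\gamma,\gamma l,\gamma l^2,\dots$ with $\underline\tau\|A\|^2\le\mu$. It passes the test (5) for every $n$. Hence the search terminates, and $\tau_n\ge\underline\tau>0$.

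(b) For every $n\ge1$,

$$w_{n+1}=x_{n+1}+\alpha_n(x_{n+1}-w_n)\quad\text{with }\alpha_n\in[0,\theta]. \tag{6}$$

For odd $n$ take $\alpha_n=0$. For even $n$ we have $x_n=w_n$, so take $\alpha_n=\theta_{n+1}$. The convergence proof makes no other use of parity.

### 3.1 Convergence analysis

Write $p_n=P_{Q_n}A\bar x_n$ and $\delta=1-\mu^2-\theta(1+\mu)^2$. By (4), $\delta>0$.

**Lemma 3.2** *For every $z\in S$ and $n\ge1$, the points generated by Algorithm 1 satisfy*

$$\|w_{n+1}-z\|^2\le\|w_n-z\|^2-\delta\|w_n-\bar x_n\|^2-2\underline\tau\|A\bar x_n-p_n\|^2. \tag{7}$$

*Proof* Drop the index $n$, write $x^+=x_{n+1}$ and $w^+=w_{n+1}$, and set

$$a=w-\bar x,\qquad b=x^+-\bar x,\qquad e=\tau\big(F(w)-F(\bar x)\big),\qquad r=A\bar x-p .$$

The points $x^+$ and $\bar x$ are the projections onto $C_n$ of two points whose difference is $e$. Together with (5), this gives

$$\|b\|\le\|e\|\le\mu\|a\|. \tag{8}$$

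Apply (2) to the three projections $x^+$, $p$ and $\bar x$, with $v=z\in C_n$, $v=Az\in Q_n$ and $v=x^+\in C_n$, respectively:

$$
\begin{aligned}
\langle w-x^+,x^+-z\rangle&\ge\tau\langle F(\bar x),\bar x-z\rangle+\tau\langle F(\bar x),b\rangle,\\
\langle F(\bar x),\bar x-z\rangle&=\|r\|^2+\langle r,p-Az\rangle\ge\|r\|^2,\\
\tau\langle F(\bar x),b\rangle&=\langle\tau F(w)-e,b\rangle\ge\langle a-e,b\rangle .
\end{aligned}
\tag{9}
$$

We have $w-x^+=a-b$. Thus $w-z=(x^+-z)+(a-b)$ and, by (6), $w^+-z=(x^+-z)-\alpha(a-b)$. Expanding both squares and inserting (9), we get

$$
\begin{aligned}
\frac{\|w-z\|^2-\|w^+-z\|^2}{1+\alpha}
&=2\langle w-x^+,x^+-z\rangle+(1-\alpha)\|a-b\|^2\\
&\ge2\tau\|r\|^2+2\langle a-e,b\rangle+(1-\theta)\|a-b\|^2 .
\end{aligned}
\tag{10}
$$

The last two terms add up to

$$\|a\|^2-\|e\|^2+\|b-e\|^2-\theta\|a-b\|^2,$$

which by (8) is at least $\big(1-\mu^2-\theta(1+\mu)^2\big)\|a\|^2=\delta\|a\|^2$. Since $1+\alpha\ge1$ and $\tau\ge\underline\tau$, (7) follows. □

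**Theorem 3.3** ([15, Theorem 3.3]) *If $S\neq\emptyset$, then every sequence $\{x_n\}$ produced by Algorithm 1 has a limit, and this limit belongs to $S$.*

*Proof* By (7), $\{w_n\}$ is bounded, so some subsequence $\{w_{n_j}\}$ converges to a point $x^*$. Summing (7) over $n$ shows that $w_n-\bar x_n\to0$ and $A\bar x_n-p_n\to0$. Hence $\bar x_{n_j}\to x^*$ and $p_{n_j}\to Ax^*$.

Because $\bar x_n\in C_n$ and $p_n\in Q_n$, Lemma 2.1 applies with

$$(h,u_j,v_j)=(c,\,w_{n_j},\,\bar x_{n_j})\qquad\text{and}\qquad(h,u_j,v_j)=(q,\,Aw_{n_j},\,p_{n_j}).$$

It gives $c(x^*)\le0$ and $q(Ax^*)\le0$, that is, $x^*\in S$.

By (7) with $z=x^*$, the sequence $\|w_n-x^*\|$ is nonincreasing. It has a subsequence tending to $0$, so $w_n\to x^*$. Finally, (6) places $x_{n+1}$ on the segment from $w_n$ to $w_{n+1}$. Therefore $x_n\to x^*$. □

**Remark 3.4** (a) Since $x_{2n}=w_{2n}$, inequality (7) also gives $\|x_{2n+2}-z\|\le\|x_{2n}-z\|$ for all $z\in S$ and $n\ge1$. This is the Fejér monotonicity established in [15, Lemma 3.2].

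(b) The elementary inequalities (8) and (9) are shared with [15], where they occur within (14)–(17) and (22). The following stages of that proof are no longer needed (equation numbers refer to [15]):

- the combination of two iterations into an estimate with four residual terms, (20), (21) and (23);
- the transfer of the residuals from $\bar x_n$ to $x_n$, (26)–(28);
- the bounds on $\zeta_n$ and $\xi_n$ and the two separate feasibility arguments, (29)–(31);
- the further extragradient estimate for the odd iterates, which leads to (32).

(c) The proof in [15] uses the bound $\tau_n>\mu l/\|A\|^2$, which cannot hold when $\gamma\le\mu l/\|A\|^2$. This slip does not affect the theorem: Remark 3.1(a) covers every $\gamma>0$ and every $A$.

## 4 A larger range for the inertial factor

The last two terms of (10) can be estimated more carefully, and this gives a stronger theorem.

**Proposition 4.1** *Let $S\ne\emptyset$, and replace (4) in Algorithm 1 by $0\le\theta_n\le\theta<1-\mu$. Then (7) holds with $\delta=(1-\mu-\theta)(1-\mu)^2>0$, and $\{x_n\}$ converges to a point of $S$.*

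*Proof* Keep the notation of the proof of Lemma 3.2. The upper bound on $\theta$ was not used in Remark 3.1 or in (8)–(10). Firm nonexpansiveness of $P_{C_n}$ gives $\langle e-b,b\rangle\ge0$. Firm nonexpansiveness of $I-P_{Q_n}$, applied to $Aw$ and $A\bar x$, gives $\langle e,a\rangle\ge0$.

Put $\nu=1-\mu$ and $s=e-\mu\nu a$. By $\langle e,a\rangle\ge0$ and (8), we have $\|s\|^2\le\mu^2(1+\nu^2)\|a\|^2$. Direct expansion and the Cauchy–Schwarz inequality now yield

$$
\begin{aligned}
2\mu\langle a-e,b\rangle+\mu^2\|a-b\|^2
&=\mu^2\|a\|^2-2\langle s,b\rangle+(1+\nu^2)\|b\|^2+2\nu\langle e-b,b\rangle\\
&\ge\Big(\mu\|a\|-\sqrt{1+\nu^2}\,\|b\|\Big)^2\ge0 .
\end{aligned}
$$

So the last two terms of (10) add up to at least $(1-\mu-\theta)\|a-b\|^2$. By (8), $\|a-b\|\ge(1-\mu)\|a\|$, and (7) follows with the stated $\delta$. The proof of Theorem 3.3 works for any $\delta>0$, so it applies unchanged. □

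For $\mu=1/2$, the value chosen for the comparisons in [15, Sect. 4], the admissible range grows from $\theta<1/3$ to $\theta<1/2$.

## 5 Final remarks

The theorem of Shehu and Gibali follows, under its original hypotheses, from the one-step inequality (7) and the continuity of $c$ and $q$. Step 2 of the algorithm enters only through (6). The same proofs therefore give convergence for any schedule in which no two consecutive iterations are inertial, under either (4) or the condition of Proposition 4.1. Like the theorem in [15], our results concern finite-dimensional spaces: Lemma 2.1 is applied to a subsequence that converges in norm.
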